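# On Iterated Multivariate Lorenz Curves: Convergence Criteria, Rates and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnold's Lorenz curve of a random vector is again a distribution function, so the construction can be repeated. Yordanov stated that the iterates converge to a product of power laws with the golden section exponent whenever the starting density is positive on the open cube and is totally positive or strictly reverse regular. He conjectured that any density suffices. We give counterexamples to both assertions and prove a necessary and sufficient condition in their place. We work in any dimension, with continuous marginals and with copulas whose survival function is totally positive up to a constant factor. This class requires no density, and it contains all totally positive densities and all copula densities bounded above and below. For such a copula, the iterates converge to the golden section product for every choice of marginals if and only if the survival function factorizes asymptotically at the upper corner. The convergence is then uniform in the marginals. If the copula density is also smooth and positive near the corner, we obtain the optimal exponential rate. For a single exchangeable distribution with copula in this class, we give an exact criterion in terms of threshold copulas.

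## 1 Introduction

The Lorenz curve has several multivariate versions, due to Taguchi [14], Arnold [2], and Koshevoy and Mosler [11]. Arnold's version shares a useful feature with the classical curve: it is a distribution function (d.f.) on the unit cube. It therefore has a Lorenz curve of its own, and one can ask where the resulting sequence goes.

In one dimension, Ignatov and Yordanov [6] proved that the limit is always $x^\varphi$, where $\varphi=(1+\sqrt5)/2$. The question had also been raised in [9]. Yordanov [15] took up the multivariate problem. His main theorem asserts convergence to
$$G(x)=\prod_{i=1}^d x_i^\varphi$$
for densities that are positive on $(0,1)^d$ and are either totally positive of order 2 ($MTP_2$) or strictly reverse regular of order 2. In [15, Section 4.3] he conjectures that the existence of a density is enough. We know of no later work on the problem.

The outcome turns out to be governed by the upper corner of the copula, and neither order property controls that corner. For example, the densities proportional to $(2-x_1-x_2)^{-3/2}$ and to $2-x_1-x_2$ satisfy the two hypotheses of [15, Theorem 3], respectively, and their iterates stay away from $G$.

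Our main theorem relaxes total positivity to an inequality (Q) for the survival function, with an arbitrary constant factor. Within that class it characterizes the copulas for which convergence to $G$ holds for all marginals, and it gives rates. In particular, an $MTP_2$ copula has this property exactly when its upper corner cube of side $s$ has mass $O(s^d)$. In two dimensions, a copula density with a finite positive limit at $(1,1)$ is enough, with no other assumption on the copula.

From [15] we take the reading of one step as a change of measure and the idea of following the compounded inverse marginals. We use the univariate bounds of [6] and the four functions theorem [1, 10]. Threshold copulas come from [8, 4], and the bivariate case of (Q) with constant 1 is Harris's right corner set increasing property [5]. A related iteration, which reweights a law by a function of its own d.f., is studied in [3].

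Section 2 describes the iteration, and Section 3 contains the main theorem. Section 4 treats copulas with extreme behavior at the corner, including the counterexamples. Section 5 adds bivariate results that do not need (Q), and Section 6 applies the results to standard families. The appendices contain the supporting estimates.

## 2 Multivariate Lorenz curve iteration

**Definition 1.** The d.f. $F$ of a non-negative random vector $X=(X_1,\dots,X_d)$ is *admissible* if its marginals $F_i$ are continuous and $0<E\prod_iX_i<\infty$. Its Lorenz curve is
$$\mathcal LF(x)=\frac{E\big[\prod_iX_i;\ X_i\le F_i^{-1}(x_i)\text{ for all }i\big]}{E\prod_iX_i},\qquad x\in[0,1]^d.$$
We put $L_0=\mathcal LF$ and $L_{n+1}=\mathcal LL_n$, and write $L_i^n$ for the marginals of $L_n$. For $d=1$ the definition reads $\mathcal LF(x)=\int_0^xF^{-1}\big/\int_0^1F^{-1}$.

From now on $d\ge2$. We regard the copula $C$ of $F$ as the law of a vector $U\in(0,1)^d$, so that $X_i=q_i(U_i)$ with $q_i=F_i^{-1}$. Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the supremum norm. The survival function of $C$ is
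$$S(a)=C(U>a),\qquad a\in[0,1)^d.$$

Given functions $g_i\ge0$, write $g(u)=\prod_ig_i(u_i)$. For a law $P$ with $0<E_Pg<\infty$, put $P^g=gP/E_Pg$. If every $g_i$ is non-decreasing, we call $g$ a *weight* and $P^g$ a *tilt* of $P$. The conditional law $P|a=P(\cdot\mid U>a)$ is an example of a tilt.

Define laws $P_n$, with marginal d.f.s $H_{n,i}$ and expectations $E_n$, by
$$P_{-1}=C,\qquad P_0=C^q,\qquad P_{n+1}=P_n^{H_{n-1}}\quad(n\ge0).\tag{1}$$
Here $H_n(u)=\prod_iH_{n,i}(u_i)$ and $H_{-1,i}(u)=u$. For $n\ge0$ we have
$$P_n=P_0^{W_n},\qquad W_{n,i}=\prod_{k=-1}^{n-2}H_{k,i},\qquad I_n:=E_nH_{n-1}=\frac{E_0W_{n+1}}{E_0W_n}.\tag{2}$$
All the $P_n$ have the same null sets as $C$, so each $H_{n,i}$ is continuous and strictly increasing.

**Claim 2.** *For $n\ge0$, $L_n$ is the d.f. of $(H_{n-1,i}(U_i))_{i\le d}$ under $P_n$. In particular, $L_n$ and $P_n$ have the same copula, and $H_{n,i}=L_i^n\circ H_{n-1,i}$.*

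**Proof.** For continuous marginals, $\mathcal L$ reweights a law by the product of the coordinates and replaces each coordinate by its rank under the old marginal. This gives the case $n=0$. Under $P_n$, the coordinates $H_{n-1,i}(U_i)$ have product $H_{n-1}(U)$ and ranks $H_{n,i}(U_i)$. This gives the induction step. ∎

Thus $H_{n,i}^{-1}$ is the compound inverse $\Phi_n^i$ of [15]. We measure dependence by
$$\Delta(P)=\sup_{a}\Big|P(U>a)-\prod_iP(U_i>a_i)\Big|,$$
which depends only on the copula of $P$. If two survival functions differ by at most $\varepsilon$, their values of $\Delta$ differ by at most $(d+1)\varepsilon$.

**Definition 3.** The copula $C$ satisfies (Q) if, for some $K\ge1$ and all $a,a'\in[0,1)^d$,
$$S(a)S(a')\le K\,S(a\wedge a')\,S(a\vee a').\tag{Q}$$
It satisfies (F), *asymptotic factorization at the upper corner*, if there are positive Borel functions $\alpha_i$ such that
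$$\omega(t):=\sup_{a\in[t,1)^d}\Big|\log\frac{S(a)}{\alpha_1(a_1)\cdots\alpha_d(a_d)}\Big|\longrightarrow0\qquad(t\uparrow1).\tag{F}$$

We use the four functions theorem in the form of [10, Theorem 2.1]. Let $m$ be a $\sigma$-finite product measure on a product of intervals. If non-negative functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$, then
$$\int f_1\,dm\int f_2\,dm\le\int f_3\,dm\int f_4\,dm.$$

**Claim 4.** *Each of the following implies (Q).*

(a) *$F$ has an $MTP_2$ density $f$, that is, $f(x)f(y)\le f(x\wedge y)f(x\vee y)$. In this case $K=1$.*

(b) *$S(a)/\prod_i(1-a_i)$ is bounded above and below by positive constants. For $d=2$ it suffices that this holds near $\mathbf 1$.*

(c) *$\liminf_{t\uparrow1}S(t\mathbf 1)/(1-t)>0$.*

**Proof.** For (a), apply the four functions theorem to the restrictions of $f$ to the four upper orthants. In (b) and (c), $S$ is within constant factors of $\prod_i(1-a_i)$ or of $\min_i(1-a_i)$, and both of these satisfy (Q) with $K=1$. For $d=2$, bounds near $\mathbf 1$ extend to the square because $S(a\vee t\mathbf 1)\le S(a)\le\min_i(1-a_i)$. ∎

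## 3 Main result

**Theorem 5.** *Let $d\ge2$ and let $C$ satisfy (Q). Below, $F$ ranges over the admissible d.f.s with copula $C$.*

(i) *We have $\|L_n-G\|\to0$ for every $F$ if and only if $C$ satisfies (F). If (F) holds, then $\sup_F\|L_n-G\|\to0$. If (F) fails, convergence to $G$ fails for some $F$ whose marginals have smooth positive densities on intervals.*

(ii) *If (F) holds with $\omega(t)=O((1-t)^\beta)$ for some $\beta>0$, then*
$$\sup_F\|L_n-G\|=O(\theta^n)\qquad\text{for every }\theta>\varphi^{-\min(\beta,2)}.$$
*The number $\varphi^{-2}$ cannot be lowered, even for the independence copula.*

(iii) *Fix $F$, and let $a_n=(H_{n,i}^{-1}(1/2))_{i\le d}$. Then $a_n\to\mathbf 1$, and $\|L_n-G\|\to0$ if and only if $\Delta(P_0|a_n)\to0$. If $F$ is exchangeable, this is equivalent to*
$$\Delta(P_0|t\mathbf 1)\to0\qquad(t\uparrow1).$$
*If $X$ is bounded, $P_0$ may be replaced by $C$ in both criteria.*

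**Proof.** The letters $b$ and $B$ denote positive constants that may change from line to line. They depend only on $K$ and $d$, except in part (ii), where they may also depend on $C$ and the chosen rates. We need three facts from the appendices.

First, (Q) gives a correlation inequality that survives tilting. By Lemma 14, for every tilt $P$ of $C$ and all weights $V,V'$,
$$E_PV\,E_PV'\le K\,E_P[VV'].\tag{3}$$

Second, the mass moves to the upper corner at a controlled speed. Put $b_0=(2K)^{-d}$. By Lemma 15, there is $M=M(K)$ such that
$$I_n\ge b_0,\qquad P_{n+1}\le P_n/b_0\qquad(n\ge0),\tag{4}$$
$$H_{n,i}(x)\le\Big(1+\frac{(1-H_{k,i}(x))^2}{2K^3}\Big)^{-(n-k-1)}\qquad(-1\le k<n),\tag{5}$$
$$n\ge M,\ H_{n,i}(x)\ge\tfrac12\quad\Longrightarrow\quad W_{n,i}(x)\ge b,\quad P_0(U_i>x)\le Be^{-bn}.\tag{6}$$

Third, approximate independence is stable under reweighting. Let $\|g_i\|_{BV}$ be $|g_i(0+)|$ plus the total variation of $g_i$ on $(0,1)$. By Lemma 16,
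$$\Delta(P^g)\le 2(d+1)\,\frac{\prod_i\|g_i\|_{BV}}{E_Pg}\,\Delta(P).\tag{7}$$
By (4) and Lemma 17, $\|L_n-G\|\to0$ is equivalent to $\Delta(P_n)\to0$. The equivalence also holds uniformly in $F$.

**Part (i), sufficiency.** Take $t$ with $\omega(t)<\infty$. We have $P_n|t\mathbf 1=C^V$ for a weight with $V_i=0$ on $(0,t]$. Outside a countable set, $V_i(u)=m_i([0,u))$ for a measure $m_i$ on $[t,1)$. With $m=\bigotimes_i m_i$,
$$E_C[V;\,U>a]=\int S(a\vee x)\,m(dx).$$
By (F), this is within a factor $e^{\pm\omega(t)}$ of $\prod_i\int\alpha_i(a_i\vee x_i)\,m_i(dx_i)$. Hence $C^V(U>a)$ is within a factor $e^{\pm2(d+1)\omega(t)}$ of the product of its marginal survival functions. It follows that
$$\Delta(P_n)\le2(d+1)\,\omega(t)+(d+1)\sum_iH_{n,i}(t).\tag{8}$$
By (5) with $k=-1$, the last term tends to zero uniformly in $F$. Now let $t\uparrow1$.

**Part (i), necessity.** Suppose that (F) fails. Lemma 18 gives $\delta>0$ with the following property: for every $t<1$ there is a smooth bounded weight $V$ with $V_i=0$ on $(0,t]$ and $\Delta(C^V)\ge\delta$. We insert such weights into the far tails of the marginals, scaled so that the iteration reaches them in all coordinates at the same step.

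Let $q_i$ be bounded smooth quantile functions with positive derivatives. Fix a large $n\ge M$ and put $\varepsilon=1/(2(d+1)K)$. Choose $t$ so close to 1 that, for all $i$,
$$b_0^{-n}P_0(U_i>t)\le\varepsilon,\qquad q_i(t)\ge\tfrac12\sup q_i.$$
Take $V$ as above. For $k\in[0,\infty)^d$ define
$$q_i^*=q_i\,(1+k_iV_i),\qquad \ell_i=\frac{k_iV_i}{1+k_iV_i}.$$
Stars will mark the iteration started from $q^*$.

By (1) and (4), two iterations with the same copula satisfy
$$\|P_n^*-P_n\|_{TV}\le B^n\|P_0^*-P_0\|_{TV}.\tag{9}$$
Thus $E_n^*\ell_i(U_i)$ is continuous in $k$. It vanishes when $k_i=0$. Since $P_n^*$ is a tilt of $C^{1+k_iV_i}$, (3) gives
$$E_n^*\ell_i\ge\frac1K\cdot\frac{k_i\int_0^1V_i}{1+k_i\int_0^1V_i}.$$
This exceeds $\varepsilon$ for large $k_i$, whatever the other coordinates of $k$ are. By the Poincaré–Miranda theorem, we can fix $k>0$ with $E_n^*\ell_i=\varepsilon$ for all $i$.

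We have $1\le\sum_j\ell_j+\prod_j(1-\ell_j)$ and $\prod_j(1-\ell_j)\,P_0^*\le P_0$. Together with (4), this gives
$$P_n^*(U_i>t)\le d\varepsilon+b_0^{-n}P_0(U_i>t)\le\tfrac12.$$
So (6) applies to the starred iteration at $x=t$, with two consequences.

The first is that the modification is small. Indeed, $P_0^*(U_i>t)\le Be^{-bn}$, while $q^*\ge q$ with equality on $(0,t]^d$. Hence
$$E_Cq\ge(1-Be^{-bn})E_Cq^*,\qquad\|P_0^*-P_0\|_{TV}\le Be^{-bn}.\tag{10}$$

The second is that the modification creates dependence at step $n$. We have $C^V=(P_n^*)^g$, where
$$g_i=\ell_i\cdot\frac{q_i(t)}{q_iW_{n,i}^*}.$$
The factor $\ell_i$ is non-decreasing, is at most 1, and vanishes on $(0,t]$. On $(t,1)$ the other factor is non-increasing and lies in $[1/2,1/b]$. Thus $\|g_i\|_{BV}\le2/b$, and (3) gives $E_n^*g\ge2^{-d}K^{1-d}\varepsilon^d$. By (7),
$$\Delta(P_n^*)\ge\delta',\tag{11}$$
where $\delta'>0$ depends only on $\delta$, $K$ and $d$.

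Start from $q_i(u)=u$ and repeat this construction at steps $n_1<n_2<\cdots$, with thresholds $t_j\uparrow1$. The quantile functions increase with $j$, and they change only finitely often on each interval $(0,t]$. Their limits are therefore smooth, with positive derivatives. By (10) and monotone convergence, they define an admissible $F$. If the $n_j$ increase fast enough, (9) and (10) show that the modifications after the $j$-th change $\Delta(P_{n_j})$ by at most $\delta'/2$. By (11), this $F$ has $\Delta(P_{n_j})\ge\delta'/2$ for all $j$.

**Part (iii).** Inequality (5) with $k=-1$ gives $a_n\to\mathbf 1$. Suppose that $n\ge M$ and $1/2\le H_{n,i}(a_i)\le1-b_0/2$ for all $i$. Then $P_0|a=P_n^g$ with $g_i=1_{(a_i,1)}/W_{n,i}$. By (6), $\|g_i\|_{BV}\le2/b$. By (3), $E_ng\ge P_n(U>a)\ge K^{1-d}(b_0/2)^d$. Hence
$$\Delta(P_0|a)\le B\Delta(P_n).\tag{12}$$
Taking $a=a_n$ proves that the first criterion is necessary.

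Conversely, assume $\Delta(P_0|a_n)\to0$ and fix $0<\varepsilon<1/d$. By (5), there is $r$ such that $H_{n,i}(a_{m,i})\le\varepsilon$ for $m=n-r$. We have $P_n|a_m=(P_0|a_m)^{W_n}$. For $m\ge M$, (4) and (6) give
$$E_0[W_n;\,U>a_m]\ge(1-d\varepsilon)E_0W_n\ge(1-d\varepsilon)b_0^r\,E_0W_m\ge(1-d\varepsilon)b_0^r\,b^d\,P_0(U>a_m).$$
So (7) yields $\Delta(P_n|a_m)\to0$. Hence $\limsup\Delta(P_n)\le d(d+1)\varepsilon$, and $\varepsilon$ is arbitrary.

If $F$ is exchangeable, $a_n$ lies on the diagonal, so the diagonal criterion is sufficient. For necessity, let $n(t)$ be the first $n\ge0$ with $H_{n+1,1}(t)<1/2$. It tends to infinity as $t\uparrow1$. By (4), inequality (12) applies with $n=n(t)$ and $a=t\mathbf 1$.

Finally, if $X$ is bounded, each $q_i$ has a finite positive limit at 1. Then $P_0|a$ and $C|a$ differ by $o(1)$ in total variation as $a\to\mathbf 1$.

**Part (ii).** We first show that
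$$1-a_{n,i}\le B\rho^n\qquad\text{for every }\rho\in(1/\varphi,1).\tag{13}$$
Fix $k\ge1$, and for $l\ge0$ let $V_i=\prod_{r=l-1}^{l+k-2}H_{r,i}$. By Claim 2 and part (i), as $l\to\infty$,
$$E_lV_i\longrightarrow\int_0^1u^{\varphi^{-1}+1+\dots+\varphi^{k-2}}\,du=\varphi^{-k},$$
uniformly in $F$.

Let $n\ge M$, $x=a_{n,i}$ and $p_l=1-H_{l,i}(x)$. If $l+k\le n$, then $V_i(x)\ge W_{n,i}(x)\ge b$. Since $P_{l+k}$ is a tilt of $P_l^{V_i}$, (3) gives $p_l\le(K/b)\,p_{l+k}\,E_lV_i$. Choose $k$ with $(K/b)\varphi^{-k}<\rho^k$. There is then $l_0$, independent of $F$ and $n$, such that $p_l\le\rho^kp_{l+k}$ for $l_0\le l\le n-k$. Hence $1-x=p_{-1}\le Kp_{l_0}\le B\rho^n$, which is (13).

Next, (1) and (4) give
$$H_{l+1,i}(x)\le b_0^{-1}H_{l-1,i}(x)H_{l,i}(x).$$
At $x=a_{m,i}$, (5) bounds $H_{l-1,i}(x)$ by $Be^{-b(l-m)}$ for $l\ge m$. Multiplying these inequalities gives
$$H_{n,i}(a_{m,i})\le\exp\big(B(n-m)-b(n-m)^2\big).$$
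Use (8) with $m=\lfloor(1-\varepsilon)n\rfloor$ and $t=\min_ia_{m,i}$, where $\varepsilon>0$ is arbitrary. By (13),
$$\sup_F\Delta(P_n)=O(\theta^n)\qquad\text{for every }\theta>\varphi^{-\beta}.$$
Lemma 19 turns this into the stated rate.

For independent uniform coordinates, $L_n(x)=\prod_ix_i^{\gamma_{n+2}}$, where $\gamma_1=1$ and $\gamma_{k+1}=1+1/\gamma_k$. The $\gamma_k$ are ratios of consecutive Fibonacci numbers, so $|\gamma_k-\varphi|$ has exact order $\varphi^{-2k}$. This proves optimality. ∎

**Corollary 6.**

(a) *If $C$ has an $MTP_2$ density, then $L_n\to G$ for all admissible marginals if and only if $S(t\mathbf 1)=O((1-t)^d)$.*

(b) *Let $C$ be any bivariate copula for which $S(a)/((1-a_1)(1-a_2))$ has a finite positive limit at $\mathbf 1$. Then $L_n\to G$ uniformly over all admissible marginals.*

(c) *Suppose that $C$ has a positive $C^2$ density on some closed cube $[t_0,1]^d$ with $t_0<1$. If $d\ge3$, assume also (Q). Then $\sup_F\|L_n-G\|=O(\theta^n)$ for every $\theta>\varphi^{-2}$.*

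**Proof.** (a) Apply (Q) with $K=1$ and with $a'$ on a coordinate axis. It shows that $S(a)/\prod_i(1-a_i)$ is non-decreasing in each coordinate. If this ratio is bounded on the diagonal, it has a finite positive limit at $\mathbf 1$, and (F) holds. Conversely, under (F), fixing all coordinates but one gives $\alpha_i(t)=O(1-t)$. Hence $S(t\mathbf 1)=O((1-t)^d)$.

(b) Condition (F) is immediate, and (Q) follows from Claim 4(b).

(c) By Taylor's formula, the logarithm of the density is an affine function plus $O(|\mathbf 1-u|^2)$. Integration gives (F) with $\beta=2$. For $d=2$, Claim 4(b) gives (Q). ∎

**Remark 7.** Suppose that (Q) holds and that, near $\mathbf 1$, $C$ has a density with a finite positive limit. Then the convergence holds in total variation. Indeed, for $t$ near 1, $P_n|t\mathbf 1$ is close to a product law in total variation, uniformly in $n$. So the distance between $P_n$ and the product of its marginals tends to zero. By (4), the same is true of the distance between $L_{n+1}$ and the law with density proportional to $\prod_i(L_i^n)^{-1}(x_i)$. That density converges uniformly to the density of $G$.

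## 4 Analysis of extremal dependence cases

### 4.1 Upper tail dependence

It is shown in [15] that the iteration preserves comonotonicity. In fact it preserves any amount of upper tail dependence. Put
$$\lambda=\inf_{0\le t<1}\frac{S(t\mathbf 1)}{1-t}.$$
This number is positive exactly when the condition of Claim 4(c) holds.

**Theorem 8.** *For every admissible $F$ and every $n$, the survival function $S_n$ of the copula of $L_n$ satisfies $S_n(t\mathbf 1)\ge\lambda(1-t)$ for all $t$. If $\lambda>0$, no subsequence of $L_n$ converges to $G$.*

**Proof.** We have $\lambda\min_i(1-a_i)\le S(a)\le\min_i(1-a_i)$. Integrating against the measures that represent a weight $V$ gives
$$\lambda\int_0^1V(u\mathbf 1)\,du\le E_CV\le\int_0^1V(u\mathbf 1)\,du.$$
Let $a_j$ be the largest coordinate of $a$. Apply the lower bound to $V1_{\{u>a\}}$ and the upper bound to $V1_{\{u_j>a_j\}}$. The two integrals coincide, so
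$$C^V(U>a)\ge\lambda\,C^V(U_j>a_j).$$
Take $C^V=P_n$ and $a_i=H_{n,i}^{-1}(t)$ to obtain the first assertion. The choice $1-t=\lambda/2$ gives $\Delta(P_n)\ge\lambda^2/4$. ∎

In the following examples, $\sigma(x)=\sum_i(1-x_i)$. The pairs $\sigma(x),\sigma(y)$ and $\sigma(x\wedge y),\sigma(x\vee y)$ have the same sum, and the second pair is more spread out. Hence
$$\sigma(x\wedge y)\,\sigma(x\vee y)\le\sigma(x)\,\sigma(y),$$
with strict inequality when $x$ and $y$ are incomparable.

**Example 9.** The density proportional to $\sigma^{1/2-d}$ is positive, smooth and $MTP_2$ on $(0,1)^d$. By homogeneity, $P(X>(1-s)\mathbf 1)=s^{1/2}$. Integrating the other variables $1-x_j$ over $(0,\infty)$ gives $P(X_i>1-s)=O(s^{1/2})$. Thus $\lambda>0$, and the iterates stay away from $G$.

### 4.2 A density that vanishes at the corner

**Example 10.** The density $2\sigma/d$ is positive and strictly reverse regular on $(0,1)^d$. We show that
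$$\Delta(P_n)\ge\frac1{16d^2}\qquad\text{for all }n.$$

By symmetry, the vector $Y=\mathbf 1-X$ has, under $P_n$, a density proportional to $(\sum_jy_j)\prod_iw(y_i)$. Here $w$ is a non-increasing probability density on $(0,1)$. Let $\zeta$ have density $w$, d.f. $A$ and mean $m$, and let $A^*$ be the d.f. with density $yw(y)/m$.

The law of $Y$ is an equal mixture of $d$ product laws. In each of them, one coordinate has d.f. $A^*$ and the others have d.f. $A$. Therefore
$$P_n(Y_1\le m,Y_2\le m)-P_n(Y_1\le m)P_n(Y_2\le m)=-\frac{(A(m)-A^*(m))^2}{d^2}.$$
Since $w$ is non-increasing, we may write $\zeta=\xi Z$, where $\xi$ is uniform on $(0,1)$ and independent of $Z$, and $EZ=2m$. Jensen's inequality gives
$$A(m)-A^*(m)=\frac{E(m-\zeta)_+}{m}\ge E(1-2\xi)_+=\frac14.$$
This proves the bound.

### 4.3 Discussion

Examples 9 and 10 contradict both halves of [15, Theorem 3], its multivariate version, and the conjecture stated there. The argument in [15] replaces the copula density by its value at the limit of the compound inverses. When that limit is the corner, the density there may be zero, infinite or undefined. The third possibility also gives counterexamples.

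**Example 11.** For $\varepsilon>0$, take the density proportional to
$$1+\varepsilon\,\sigma(x)^{-d}\prod_i(1-x_i).$$
It is exchangeable, bounded above and below, and not a product. By homogeneity, conditioning on $X>t\mathbf 1$ leaves its copula unchanged. By Theorem 5(iii), the iterates do not converge to $G$. So the conjecture fails even for densities uniformly close to 1.

The statement of [15] becomes true if $f$ is finite, positive and $MTP_2$ or reverse regular on the *closed* cube. That version is a special case of Theorem 5. To see this, let $e_i$ be the unit vectors. The function $f(x)/\prod_if(x_ie_i)$ is monotone in all coordinates in the same direction. It is therefore bounded above and below, and it has a positive limit at $\mathbf 1$ from inside the cube. This gives (Q) and (F).

## 5 Bivariate setting

In two dimensions the normalizing constants are bounded below without (Q). Such a bound is also stated in [15, Appendix D.2]. We give a different proof.

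**Lemma 12.** *For $d=2$ and every admissible $F$, $\inf_nI_n>0$. Consequently, $\|L_n-G\|\to0$ if and only if $\Delta(P_n)\to0$.*

**Proof.** Let $j=3-i$ and $T_i=(L_i^n)^{-1}$. Put
$$m_{n,i}=\int_0^1(1-L_i^n)=\int_0^1T_i,\qquad s_{n,i}=\int_0^1(1-L_i^n)^2=2\int_0^1(1-v)T_i(v)\,dv.$$
The law $L_{n+1}$ is the copula of $L_n$ tilted by $T_1T_2$. Dropping the increasing factor $T_i$ can only increase the $i$-th marginal d.f. By rearrangement,
$$L_i^{n+1}(u)\le\frac1{m_{n,j}}\int_{1-u}^1T_j\le\frac u{m_{n,j}}.$$
Integration gives
$$m_{n+1,i}\ge\frac{s_{n,j}}{2m_{n,j}}\ge\frac{m_{n,j}}2,\qquad s_{n+1,i}\ge\frac{m_{n,j}}3.$$
So $m_{n+2,i}$ is at least both $m_{n+1,j}/2$ and $m_{n,i}/(6m_{n+1,j})$. Hence $m_{n+2,i}\ge\sqrt{m_{n,i}/12}$, and $m=\inf_{n,i}m_{n,i}$ is positive. Under $L_{n+1}$, both coordinates exceed $m/4$ with probability at least $1/2$. Thus $I_{n+1}\ge m^2/32$. Lemma 17 gives the last assertion. ∎

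The next theorem covers every non-degenerate bivariate lognormal law, with correlation of either sign.

**Theorem 13.** *Let $Z$ have density $e^{-\Psi}$ on $\mathbb R^2$, where $\Psi\in C^2$ and the eigenvalues of $\nabla^2\Psi$ lie in an interval $[\kappa,\kappa']\subset(0,\infty)$. Let $X_i=g_i(Z_i)$, where each $g_i$ is positive, strictly increasing and log-concave. Then $\|L_n-G\|\to0$.*

**Proof.** We express $P_n$ and $H_{n,i}$ in the coordinates $z$, and write $h_{n,i}=H_{n,i}'$. Constants may now depend on $F$. By Prékopa's theorem [13] and induction, $W_{n,i}$ and $e^{\kappa z^2/2}h_{n,i}(z)/W_{n,i}(z)$ are log-concave. The standard deviations $\tau_{n,i}$ of the marginals satisfy $\tau_{n,i}\le\kappa^{-1/2}$ by the Brascamp–Lieb inequality [13]. They also satisfy $\tau_{n,i}\le1/\|h_{n,i}\|$ by [12, Lemma 5.5].

*Step 1.* Let $H$ have a density $h=e^\psi$ on $\mathbb R$ with $\psi(x)+\kappa x^2/2$ concave. We claim that almost everywhere
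$$(-\log H)''\ge b(1-H).\tag{14}$$
Let $r=h/H$ and $\zeta\sim H$. Then $(-\log H)''=r(r-\psi')$ and $r(x)=E[\psi'(\zeta)\mid\zeta\le x]$.

If $\psi'(x)\ge0$, the conditional density of $\zeta$ is at most $r(x)$. Hence
$$r(x)-\psi'(x)\ge\kappa E[x-\zeta\mid\zeta\le x]\ge\frac\kappa{2r(x)}.$$
If $\psi'(x)<0$, integrate the bound $h(x+s)\le h(x)e^{\psi'(x)s-\kappa s^2/2}$. Integration over $s>0$ gives $r\ge b(1-H)$. When $|\psi'(x)|\le1$, integration over $\mathbb R$ gives $r\ge b$. So in this case $r-\psi'=r+|\psi'|\ge b$. This proves (14).

*Step 2.* We show that $\max_i\|h_{n,i}\|\to\infty$. Suppose that both norms are at most $A$ along a subsequence. Let $y_{n,i}<m_{n,i}<z_{n,i}$ be the three quartiles of $H_{n,i}$, so that $m_{n,i}-y_{n,i}\ge1/(4A)$. Put
$$\Sigma_{n,i}=\sum_{k=-1}^{n-2}\big(1-H_{k,i}(y_{n,i})\big).$$
By (14), $\log h_{n,i}(z)+b\Sigma_{n,i}z^2/2$ is concave on $(-\infty,y_{n,i}]$. Therefore $1/4\le BA\,\Sigma_{n,i}^{-1/2}$, and $\Sigma_{n,i}$ is bounded.

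It follows that $H_{k,i}(y_{n,i})<1/4$ for only boundedly many $k\le n$. By Lemma 12, $H_{k,i}\ge bH_{k+1,i}$ for $k\ge0$. Hence $H_{k,i}(y_{n,i})\ge b$ for $0\le k\le n$. The case $k=0$ shows that $y_{n,i}$ is bounded below, so the same bound holds for $k=-1$. Thus
$$-\log W_{n,i}(y_{n,i})\le B\Sigma_{n,i}\le B.$$
By concavity, the derivative of $\log(g_iW_{n,i})$ is bounded on $[m_{n,i},\infty)$.

Integration by parts gives
$$h_{n,i}(z_{n,i})-h_{n,i}(m_{n,i})=E_n\big[(\log(g_iW_{n,i}))'(Z_i)-\partial_i\Psi(Z);\ m_{n,i}\le Z_i\le z_{n,i}\big].$$
The left side is bounded and the event has probability $1/4$. With $m_n=(m_{n,1},m_{n,2})$, we also have $E_n|\nabla\Psi(Z)-\nabla\Psi(m_n)|\le B$. So $\nabla\Psi(m_n)$ is bounded, and therefore $m_n$ is bounded.

Pass to a further subsequence along which $m_{n,1}$ converges. For large $k<n$ in this subsequence we have $y_{n,1}\le m_{k,1}$. Each such $k\le n-2$ contributes at least $1/2$ to $\Sigma_{n,1}$. This contradicts the boundedness of $\Sigma_{n,1}$.

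*Step 3.* It follows that $\tau_{n,1}\tau_{n,2}\to0$. The box $|z_i-E_nZ_i|\le R\tau_{n,i}$ has $P_n$-probability at least $1-2/R^2$. On this box, $\Psi$ differs from a function of the form $\Psi_1(z_1)+\Psi_2(z_2)$ by at most $\kappa'R^2\tau_{n,1}\tau_{n,2}$. Letting $n\to\infty$ and then $R\to\infty$ gives $\Delta(P_n)\to0$. Apply Lemma 12. ∎

## 6 Applications

In [15, Section 6] the iteration is proposed as a way of removing dependence. The table shows when it does so for standard bivariate families. Their densities and tail behavior can be found in [7].

| Copula | Behavior of the iterates | Reason |
|---|---|---|
| Frank; Plackett; Clayton, Ali–Mikhail–Haq and Farlie–Gumbel–Morgenstern with parameter greater than $-1$ | Converge to $G$ for all admissible marginals, at every rate $\theta>\varphi^{-2}$ | Corollary 6(c) |
| Student $t$; Gumbel, Joe and Cuadras–Augé, except at independence | Stay away from $G$ for all admissible marginals | Theorem 8 |
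| Gaussian, $-1<\rho<1$ | Converge to $G$ for lognormal marginals and for uniform marginals on $(0,1)$ | Theorem 13 |
| Gaussian, $0<\rho<1$ | Fail to converge to $G$ for some admissible marginals | Corollary 6(a), since $S(t\mathbf 1)=(1-t)^{2/(1+\rho)+o(1)}$ |

## 7 Conclusion

Among copulas satisfying (Q), asymptotic factorization at the upper corner is exactly the condition for the golden section limit to hold for all marginals. This settles that question for totally positive copulas in every dimension.

Outside (Q), which includes reverse regular densities that vanish at the corner, we have results in both directions but no characterization. For a single non-exchangeable distribution, our criterion still involves the medians $a_n$ produced by the iteration. We also leave open whether tail dependent copulas such as Gumbel's lead to another limit.

## Appendix A

Throughout this appendix, $C$ satisfies (Q).

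**Lemma 14.** *Inequality (3) holds. In particular, tilting a tilt of $C$ reduces the expectation of any weight by at most the factor $K$.*

**Proof.** Let $P=C^W$, and represent the weight $W$ by a product measure $m$ as in the proof of Theorem 5(i). Then $P(U>a)$ is proportional to $\int S(a\vee x)\,m(dx)$. By (Q) and the monotonicity of $S$,
$$S(a\vee x)\,S(a'\vee y)\le K\,S(a\vee a'\vee x\vee y)\,S(x\wedge y).$$
The four functions theorem gives $P(U>a)P(U>a')\le K\,P(U>a\vee a')$. Integrate in $a$ and $a'$ against the measures representing $V$ and $V'$. ∎

**Lemma 15.** *Statements (4), (5) and (6) hold.*

**Proof.** Since $P_n$ is a tilt of $P_{n-1}$, Lemma 14 gives
$$I_n\ge K^{-1}E_{n-1}H_{n-1}\ge K^{-d}\prod_iE_{n-1}H_{n-1,i}=(2K)^{-d}.$$
This proves (4).

Fix $i$ and $x\in(0,1)$, and put $p_k=1-H_{k,i}(x)$. By Lemma 14,
$$p_k\le Kp_l\qquad(-1\le k\le l).\tag{15}$$

*Proof of (5).* For $k<l\le n$, let $R_l$ be the tilt of $P_l$ by $\prod_{j\ne i}\prod_{r=l-1}^{n-2}H_{r,j}$. Then $R_n=P_n$, and $R_{l+1}$ is the tilt of $R_l$ by the single factor $h=H_{l-1,i}(U_i)$.

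Let $h_0=H_{l-1,i}(x)$ and $e=E_{R_l}[h\mid U_i\le x]$, so that $e\le h_0\le1$. The law $R_l$ is a tilt of $P_{l-1}$, and $h$ is uniform under $P_{l-1}$. Hence
$$E_{R_l}h\ge e+E_{R_l}(h-h_0)_+\ge e+\frac{p_{l-1}^2}{2K}\ge e\Big(1+\frac{p_k^2}{2K^3}\Big).$$
Since $R_{l+1}(U_i\le x)=R_l(U_i\le x)\,e/E_{R_l}h$, multiplying over $l=k+1,\dots,n-1$ proves (5).

*Proof of (6).* Let $N=\lceil4K^2\rceil$ and $\eta=1/(2NK)$. We claim that
$$k\ge0,\ p_{k+N}\le\eta\quad\Longrightarrow\quad p_k\le p_{k+N}/2.\tag{16}$$
Put $V_i=\prod_{l=k-1}^{k+N-2}H_{l,i}$. Since $P_{k+N}$ is a tilt of $P_k^{V_i}$, we have
$$Kp_{k+N}\ge\frac{V_i(x)\,p_k}{E_kV_i}.$$
Inequality (15) holds at every point, so
$$E_kV_i\le\int_0^1(1-s/K)^{N-1}ds\le\frac KN,\qquad V_i(x)\ge1-NKp_{k+N}\ge\frac12.$$
Thus $p_k\le2K^2p_{k+N}/N$, which proves (16).

Choose $M$ with $(1+\eta^2/(2K^3))^{-(M-1)}<1/2$. Suppose that $n\ge M$ and $H_{n,i}(x)\ge1/2$. By (5), $p_k<\eta$ for $-1\le k\le n-M$. Repeated use of (16) gives
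$$p_k\le\eta\,2^{-\lfloor(n-M-k)/N\rfloor}\qquad(0\le k\le n-M).$$
This gives the bound on $p_0$, and also $\prod_{k=-1}^{n-M}(1-p_k)\ge b$. At most $M$ factors of $W_{n,i}(x)$ remain, and each is at least $b_0^M/2$ by (4). ∎

## Appendix B

This appendix does not use (Q).

**Lemma 16.** *Let $P$ be a law on $(0,1)^d$ with continuous marginals, and let $\tilde P$ be the product of its marginals. Let $g_i\ge0$, $A=\prod_i\|g_i\|_{BV}<\infty$ and $E_Pg>0$. Then*
$$|E_Pg-E_{\tilde P}g|\le A\Delta(P),\qquad\sup_a\big|P^g(U>a)-\tilde P^g(U>a)\big|\le\frac{2A\Delta(P)}{E_Pg}.$$
*In particular, (7) holds.*

**Proof.** Outside a countable set, $g_i(u)=m_i([0,u))$ for a signed measure of total variation at most $\|g_i\|_{BV}$. Thus $E_Pg=\int P(U>x)\bigotimes_im_i(dx_i)$, and the same formula holds for $\tilde P$. This gives the first bound. Multiplying $g_i$ by $1_{(a_i,1)}$ does not increase its norm, so the same bound holds for $g1_{\{U>a\}}$. Division gives the second bound. Since $\tilde P^g$ is a product law, (7) follows. ∎

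We use the following result from [6, proof of Theorem 1]. If $A$ is a d.f. on $[0,1]$ with positive mean and $k\ge1$, then $\mathcal L^{k+1}A(x)$ lies between $x^{\gamma_k}$ and $x^{\gamma_{k+1}}$. Here $\gamma_1=1$ and $\gamma_{k+1}=1+1/\gamma_k$, as before. Hence $\mathcal L^kA\to G_1$ uniformly in $x$ and $A$, where $G_1(x)=x^\varphi$.

**Lemma 17.** *Suppose that $I_n\ge b_0>0$ for all $n$. Then*
$$\sup_x\Big|L_{n+1}(x)-\prod_i\mathcal LL_i^n(x_i)\Big|\le\frac{2^{d+1}}{b_0}\,\Delta(P_n).\tag{17}$$
*Moreover, $\|L_n-G\|\to0$ if and only if $\Delta(P_n)\to0$. The equivalence also holds uniformly over any family with the same $b_0$.*

**Proof.** Apply Lemma 16 to $P=P_n$ and $g=H_{n-1}$, and use inclusion–exclusion. Under $\tilde P^g$, the variables $H_{n,i}(U_i)$ are independent with d.f.s $\mathcal LL_i^n$. This proves (17).

For d.f.s $A,A'$ on $[0,1]$ with positive means, the identity $\int|A^{-1}-A'^{-1}|=\int|A-A'|$ gives
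$$\|\mathcal LA-\mathcal LA'\|\le\frac{2\|A-A'\|}{\int_0^1A^{-1}}.$$
The mean of $L_i^n$ is at least $I_n\ge b_0$. So, for each fixed $k$, $\Delta(P_n)\to0$ implies $\|L_i^{n+k}-\mathcal L^kL_i^n\|\to0$. Letting $k\to\infty$ gives $L_i^n\to G_1$, and then (17) gives $L_n\to G$. The converse follows by inclusion–exclusion. All the bounds depend only on $b_0$ and $d$. ∎

## Appendix C

**Lemma 18.** *Suppose that $C$ satisfies (Q) but not (F). There is $\delta>0$ such that, for every $t<1$, some smooth bounded weight $V$ with $V_i=0$ on $(0,t]$ has $\Delta(C^V)\ge\delta$.*

**Proof.** By (Q), $S$ is positive. Suppose the conclusion is false. For any prescribed $\delta_k>0$, there are then $t_k\uparrow1$ such that $\Delta(C^V)\le\delta_k$ for all smooth bounded weights with $V_i=0$ on $(0,t_k]$. By one-sided mollification, smoothness can be dropped. We deduce (F).

Fix $k$ and $a\in[t_k,1)^d$. Let $P=C|t_k\mathbf 1$ and $\xi_i=1_{\{U_i>a_i\}}$. Since $P(\xi=\mathbf 1)>0$, the function
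$$\vartheta\longmapsto\log E_Pe^{\vartheta\cdot\xi}-\tfrac12\sum_i\vartheta_i$$
tends to infinity on $[0,\infty)^d$ and attains its minimum there. Let $R$ be the tilt of $P$ by $e^{\vartheta\cdot\xi}$ at a minimum point. Then $E_R\xi_i\ge1/2$, with equality if $\vartheta_i>0$. So both $\xi_i$ and $g_i=e^{-\vartheta_i\xi_i}$ have $R$-mean at least $1/2$ and $BV$-norm at most 2.

For $J\subset\{1,\dots,d\}$,
$$P(\xi_i=1\text{ for all }i\in J)=\frac{E_R\big[\prod_{i\in J}e^{-\vartheta_i}\xi_i\prod_{i\notin J}g_i\big]}{E_R\prod_ig_i}.$$
We have $\Delta(R)\le\delta_k$. By Lemma 16, the numerator and the denominator each equal the product of the means of their factors, up to a relative error $4^d\delta_k$. Compare the full set $J$ with the singletons. If $\delta_k$ is small enough, we obtain
$$\Big|\log S(a)-\log S(t_k\mathbf 1)-\sum_i\phi_{k,i}(a_i)\Big|\le2^{-k},\qquad a\in[t_k,1)^d,\tag{18}$$
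where $\phi_{k,i}(x)=\log C(U_i>x\mid U>t_k\mathbf 1)$.

Put $\psi_{k,i}=\phi_{k,i}+\sum_{l<k}\phi_{l,i}(t_{l+1})$. Two applications of (18) give $|\psi_{k+1,i}-\psi_{k,i}|\le2^{1-k}$ on $[t_{k+1},1)$. Define $\psi_i=\psi_{k,i}$ on $[t_k,t_{k+1})$. Then $|\psi_i-\psi_{k,i}|\le2^{2-k}$ on $[t_k,1)$.

By (18), the oscillation of $\log S(a)-\sum_i\psi_i(a_i)$ on $[t_k,1)^d$ tends to zero. This function therefore has a finite limit at $\mathbf 1$. Absorb the limit into $\psi_1$ and set $\alpha_i=e^{\psi_i}$. This gives (F), a contradiction. ∎

## Appendix D

**Lemma 19.** *Suppose that $I_n\ge b_0>0$ and $\Delta(P_n)=O(\theta^n)$, where $\varphi^{-2}<\theta<1$. Then $\|L_n-G\|=O(\theta^n)$. If the hypotheses hold uniformly over a family, so does the conclusion.*

**Proof.** We linearize the univariate operator at $G_1$. Let $A=G_1+h$ be a continuous, strictly increasing d.f. on $[0,1]$. Put $y_0=x^{1/\varphi}$ and $y_1=A^{-1}(x)$. The identity $\int_0^xA^{-1}=\max_y\big(xy-\int_0^yA\big)$ gives
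$$-\int_0^{y_0}h\ \le\ \int_0^xA^{-1}-\frac{x^\varphi}{\varphi}\ \le\ -\int_0^{y_1}h.$$
Also, $|y_1-y_0|\le|y_1^\varphi-y_0^\varphi|^{1/\varphi}\le\|h\|^{1/\varphi}$. Since $1+1/\varphi=\varphi$, for small $\|h\|$ we obtain
$$\mathcal LA=G_1+Dh+O(\|h\|^\varphi),\qquad Dh(x)=\varphi\Big(x^\varphi\int_0^1h-\int_0^{x^{1/\varphi}}h\Big).\tag{19}$$

By the Arzelà–Ascoli theorem, $D$ is compact on $\mathcal X=\{h\in C[0,1]:h(0)=0\}$. The functions $x^\varphi\log^kx$, $k\ge0$, span a dense subspace of $\mathcal X$. Indeed, if a finite measure $\mu$ on $(0,1]$ annihilates them, the analytic function $z\mapsto\int x^z\,d\mu$ on $\operatorname{Re}z>0$ vanishes to all orders at $\varphi$. It then vanishes at all positive integers, so $\mu=0$.

Integration by parts shows that $D$ is triangular on these functions. Its diagonal entries are $0$ for $k=0$ and $-\varphi^{-1-k}$ for $k\ge1$. If $z$ is not a diagonal entry, $D-z$ has dense range, so it is invertible by the Fredholm alternative. Hence the spectral radius of $D$ is $\varphi^{-2}$.

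Choose $\theta'\in(\varphi^{-2},\theta)$ and an equivalent norm $\|\cdot\|_*$ in which $D$ has norm at most $\theta'$. By Lemma 17, $h_n=L_i^n-G_1$ tends to zero. By (17) and (19),
$$\|h_{n+1}\|_*\le(\theta'+o(1))\|h_n\|_*+O(\theta^n).$$
Thus $\|h_n\|=O(\theta^n)$. One more application of (17) and (19) gives the result. ∎

## References

[1] R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrsch. Verw. Gebiete* 43 (1978), 183–185.

[2] B. C. Arnold, *Pareto Distributions*, 2nd ed., CRC Press, 2015 (first edition 1983).

[3] M. Ataei and S. Forouzi, Derangetropy operators, arXiv:2607.24705 (2026).

[4] A. Charpentier and A. Juri, Limiting dependence structures for tail events, with applications to credit derivatives, *J. Appl. Probab.* 43 (2006), 563–586.

[5] R. Harris, A multivariate definition for increasing hazard rate distribution functions, *Ann. Math. Statist.* 41 (1970), 713–717.

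[6] Z. Ignatov and V. Yordanov, On iterated Lorenz curves with applications, *Annual of Sofia University, Faculty of Economics and Business Administration* 24 (2025); arXiv:2401.13183.

[7] H. Joe, *Dependence Modeling with Copulas*, CRC Press, 2014.

[8] A. Juri and M. V. Wüthrich, Tail dependence from a distributional point of view, *Extremes* 6 (2003), 213–246.

[9] T. Kämpke and F. J. Radermacher, *Income Modeling and Balancing*, Springer, 2015.

[10] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I. Multivariate totally positive distributions, *J. Multivariate Anal.* 10 (1980), 467–498.

[11] G. Koshevoy and K. Mosler, The Lorenz zonoid of a multivariate distribution, *J. Amer. Statist. Assoc.* 91 (1996), 873–882.

[12] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007), 307–358.

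[13] A. Saumard and J. A. Wellner, Log-concavity and strong log-concavity: a review, *Statist. Surv.* 8 (2014), 45–114.

[14] T. Taguchi, On the two-dimensional concentration surface and extensions of concentration coefficient and Pareto distribution to the two dimensional case I, *Ann. Inst. Statist. Math.* 24 (1972).

[15] V. Yordanov, On iterated Lorenz curves with applications: the multivariate case, arXiv:2507.01406, version of June 2026.
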